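\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}
\newcommand{\ind}{{\bf 1}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cbar}{\overline{c}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf \Large Gated Batch Service Queues and a Problem of Aldous}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider queues with Poisson arrivals in which the server chooses the customers
admitted to each batch, the service time of a batch being a monotone subadditive function
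of its members. The gated $M/GI/\infty$ queue is the basic example. Aldous asked whether
some explicit algorithm keeps the waiting cost within a universal constant factor of the
optimum in all such systems. We show that the answer is negative, even for the mean waiting
time, when ``explicit'' means polynomial time and memory together with the power to solve
optimization problems of bounded nesting depth involving the service time function.
No unproved hypothesis of complexity theory is needed. The answer becomes positive if, for
some fixed $k$, any $k$ batches can be served together in $k/2$ times the longest of their
service times. A single index rule is then optimal at every load up to a factor that depends
only on $k$. For the $M/GI/\infty$ system, adding an outer gate achieves the factor 24.
\end{abstract}

\section{Introduction: Choosing whom the gate admits}

We consider a service station with Poisson arrivals that works in stages. At the start of
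a stage some of the waiting customers pass through a gate. They form a batch $B$, and nobody
else is admitted until that batch has been served. This takes a time $S(B)$, where
\begin{equation} \label{subadd}
S(A)\;\leq\; S(A\cup B)\;\leq\; S(A)+S(B).
\end{equation}
In the gated infinite server queue of Browne et al.\ \cite{Browne}, $S(B)$ is the longest
service time in $B$ and the gate admits everybody. Pinotsi and Zazanis \cite{PZ} obtain
the stationary stage length of that system in light traffic. They observe that admitting
everybody can be far from optimal, and they leave the choice of policy aside. That choice is
the subject of this paper.

Specifically, a customer of type $x$ costs $c(x)$ per unit time until his service starts.
Let $W$ be the long-run cost rate of a policy and $W_*$ its infimum over all nonanticipating
policies. Aldous, Miyazawa and Rolski \cite{AMR} determined when the policy that admits
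everybody is stable. In 2009 Aldous \cite{Aldous} asked whether there are an explicit
algorithm, which may use $S$ and $c$, and a constant $C$ such that $W/W_*<C$ in every system
with $W_*<\infty$. He expected simple algorithms to succeed in light and in heavy traffic.

When the service time does not depend on the batch and costs are equal, threshold policies
are optimal (Deb and Serfozo \cite{DS}). Mari et al.\ \cite{Mari} obtain a constant ratio under
Poisson arrivals when service takes no time and has a cost described by a tree. Edmonds and
Pruhs \cite{EP} obtain one for the longest-wait-first rule in broadcasting, provided that the
rule is given a faster server. On the negative side, computing the optimal cost of a queueing
network is intractable \cite{PT}. Interactive proofs have been used to show, under complexity
assumptions, that other stochastic control problems are hard to approximate \cite{CFLS} or
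have no compactly represented solutions \cite{AAKMR}.

Ordinary hardness results would not answer Aldous's question. Finding the best batch among the
customers present may be NP-hard, yet ``serve the batch that maximizes this expression'' is an
explicit rule. Also, a good policy may be easy to state although its cost is hard to compute.
In section \ref{sec:neg} we therefore give the word a generous meaning. An explicit algorithm
has polynomial time and memory, may be tuned in advance to the system, and may solve in one
step any optimization problem of bounded nesting depth involving $S$. Our main result, Theorem
\ref{th:neg}, is that for every such algorithm there are systems with $c\equiv1$ and traffic
intensity $\rho$ arbitrarily close to 1 in which
\[
W\;\geq\;(1-\rho)^{-1/5}\,W_* .
\]
With this meaning the answer is thus negative, and the obstruction appears in heavy traffic.
The input has no memory and a batch carries no record of the order in which it was assembled.
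Nevertheless, we show that keeping the queue short can force the server to play a long game
against nature, move by move, and to win it.

Section \ref{sec:pos} shows that a uniform economy of scale removes the obstruction. By
(\ref{subadd}), $k$ batches can be served together in $k$ times the longest of their service
times. If for some $k$ this factor can be replaced by $k/2$, then a simple index rule satisfies
$W\leq 80k^{16}W_*$ for all loads, type distributions and costs (Theorem \ref{th:pos}). Parallel
service is the case $k=2$. For it we also give a policy with two gates for which $W\leq24W_*$
(Theorem \ref{th:24}). The Appendix states the results from complexity theory that we use and
proves a lemma.

\section{The batch service system and explicit algorithms} \label{sec:neg}

Customer $i$ arrives at time $a_i$, where $\{a_i\}$ is a Poisson process with rate $\lambda$. The
types $x_i$ are i.i.d.\ elements of a standard Borel space, independent of $\{a_i\}$. We write
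$c_i=c(x_i)>0$ and assume that $\cbar:=\lambda\bE[c_1]<\infty$. The service time $S(B)$ is a
measurable function of the types in $B$. It satisfies (\ref{subadd}), it is finite, and it
vanishes only for $B=\emptyset$. As in \cite{AMR}, the traffic intensity is
$\rho:=\lim_{t\to\infty}t^{-1}\bE\,S(\{i:a_i\leq t\})$.

The system starts empty. Whenever the server is free, a policy may start any set of waiting
customers or remain idle. Policies may be randomized but do not see future arrivals. If $V(T)$
is the waiting cost accrued in $[0,T]$, then
\[
W:=\limsup_{T\to\infty}\frac{\bE V(T)}{T},
\]
and $W_*$ is the infimum of $W$ over all policies.

Call a system {\em digital} if $c\equiv1$, the types are finitely many binary strings, the values
of $S$ are integer multiples of a time $\tau$, the arrival rates of the types per time $\tau$ are
rational, $\rho<1$, and $W_*<\infty$. Here $W$ is the mean number of waiting customers. The
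{\em size} $L$ of the system is the least integer that bounds the lengths in bits of the types and
of the rates, as well as the numbers $1/(1-\rho)$ and $W_*$.

\begin{definition} \label{def:explicit}
An {\em explicit algorithm} consists of a polynomial $q$ and a randomized polynomial time machine
with a fixed oracle from the polynomial hierarchy relative to $S/\tau$ and the arrival rates. In a
digital system of size $L$ it has a register of $q(L)$ bits, whose initial content may depend on the
system in any way. The machine is called at the multiples of $\tau/q(L)$, which we call {\em ticks}.
It reads the register, whether the server is free, and the list of the types and ages of the waiting
customers (ages in ticks, truncated at $2^{q(L)}$). It rewrites the register and, if the server is
free, may start a batch.
\end{definition}

The oracle answers questions of the form $\exists y_1\forall y_2\cdots$ with a fixed number of
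quantifiers over strings of polynomial length, followed by a polynomial time test that may evaluate
$S$. The algorithm can therefore maximize an index over all batches, sample future arrivals and
compute the best schedule for them, or choose the decision that does best on average over many such
samples. Some limit on time and memory is needed for the question to have content, since dynamic
programming is itself an algorithm.

\subsection{A system that encodes a game}

A {\em game against nature} \cite{Pap} has $n\geq2$ moves. A prescribed set of $r\geq1$ moves belongs
to nature, who chooses a symbol uniformly from $\{0,1\}^h$. At the other moves the player chooses a
symbol from $\{0,1\}$. A position is a sequence $y$ of initial moves, and some sequences of $n$ moves are
declared winning. Let $p(y)$ be the probability of winning from $y$ under best play and let
$p:=p(\emptyset)$.

Given a game and a positive integer $M$, put
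\begin{equation} \label{params}
R:=4n(2n-r)M+1,\qquad \nu:=\frac{1}{2n},\qquad \tau:=\frac{4n}{R^2}.
\end{equation}
The customers belong to $R$ independent {\em families}, and each family has two kinds of customers.
\begin{itemize}
\item {\em Roots} arrive at rate $\nu$. A root has level 0.
\item {\em Links} have a level $j\in\{1,\ldots,n\}$, a {\em tail} in $\{1,\ldots,M\}$, and a symbol
distributed uniformly on the alphabet of move $j$. For each level and tail they arrive at rate 2 if
move $j$ is the player's, and at rate 1 if it is nature's.
\end{itemize}
Every root and every link also has an independent {\em head}, uniform on $\{1,\ldots,M\}$.

A {\em chain} consists of a root and links of levels $1,\ldots,j$ from the same family, the tail of each
link being equal to the head of its predecessor. The symbols of a chain spell a position. The chain is
{\em complete} if $j=n$ and this position is winning. Let $\chi(B)$ be the largest number of disjoint
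complete chains in $B$, and set
\begin{equation} \label{Sgame}
S(B):=\tau\,\big(|B|-\chi(B)\big),\qquad c\equiv1 .
\end{equation}
Adding a customer increases $\chi$ by at most one, and $\chi$ is superadditive on disjoint sets. Hence
(\ref{subadd}) holds. Links arrive at total rate $\Lambda=RM(2n-r)$, and (\ref{params}) gives
\begin{equation} \label{capacity}
\tau\Lambda=1-\frac1R,\qquad \frac1\tau=\Lambda+\frac{R\nu}{2}.
\end{equation}
The second identity says that the server can keep up only by placing at least half of the roots in
complete chains.

\begin{proposition} \label{prop:yes}
If $p=1$, then $\rho=1-1/R$ and $W_*\leq4nR$.
\end{proposition}
\begin{proof}
In each family build one chain at a time, taking the roots in order of arrival. At a move of the player,
wait for a link with the right level and tail whose symbol keeps the value of the position equal to 1. At
a move of nature, take the first link with the right level and tail. The value then remains 1 whatever its
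symbol. Each step takes an exponential time with mean 1, and every chain is completed.

The roots of a family thus form an $M/GI/1$ queue with load $1/2$, whose mean content is at most
$\frac12+\nu^2n(n+1)\leq1$. At most $n-1$ links per family are held. In particular, the chains completed by
time $t$ use all but a bounded expected number of the roots. Since $\chi(B)$ is at most the number of roots
in $B$, we get $\rho=\tau\Lambda$.

Pass each completed chain to the server as one batch, and pass each unwanted link on arrival as a batch by
itself. The server takes these batches in order. Each requires time $\tau$ per link that it contains. The
work passed during any interval therefore exceeds $\tau$ times the number of links arriving in it by at most
$\tau R(n-1)$. So the workload $U$ exceeds that of an $M/D/1$ queue with arrival rate $\Lambda$ and service
time $\tau$ by at most this amount, and $\bE U\leq\tau R/2+\tau R(n-1)$. At most $2U/\tau$ customers wait for
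the server and at most $n+1$ are in service. The mean number of customers present is at most
$Rn+R(2n-1)+n+1\leq4nR$.
\end{proof}

\subsection{Completing chains with a short queue}

Let $Q_g(t)$ be the number of customers of family $g$ who are waiting at time $t$, after any decision taken at
$t$, and let $Q=\sum_gQ_g$. A root is {\em successful} if the batch in which it is served contains a complete
chain starting from it. For $H,K>0$ let $E_{g,t}(K)$ be the event that
\begin{itemize}
\item[(i)] some successful root of family $g$ both arrives and enters service in $(t,t+H]$, and
\item[(ii)] $\int_t^{t+H}Q_g(s)\,ds\leq K$.
\end{itemize}
We show that this event is common under any policy with small cost, and rare under every policy when the game
has a small value.

\begin{proposition} \label{prop:common}
Let $w$ and $q$ be positive integers, $H=200nw$ and $K=20wH$. Suppose that a policy starts batches only at the
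multiples of $\tau/q$ and has $W\leq wR$. Choose $g$ uniformly, and choose $t$ uniformly among these multiples
in $[0,T)$. Then for all large $T$
\[
\bP\big(E_{g,t}(K),\; Q(t)\leq25wR\big)\;\geq\;\tfrac14 .
\]
\end{proposition}
\begin{proof}
For $s-\sqrt T\leq s'<s\leq T$, the number $Q(s-)$ is at most $Q(s')$ plus the number of arrivals in
$[s-\sqrt T,s]$, where $Q=0$ at negative times. Average over $s'$ and use $\bE V(T)=O(T)$. This gives
$\bE\sup_{s\leq T}Q(s-)=o(T)$. The batches finished by time $T$ therefore contain all but $o(T)$ of the arrivals,
in expectation. Their service times add up to at most $T$, so by (\ref{Sgame}) and (\ref{capacity}) they satisfy
\[
\bE\sum_B\chi(B)\;\geq\;(\Lambda+R\nu-1/\tau)\,T-o(T)\;=\;R\nu T/2-o(T).
\]
Let $Z$ be the number of successful roots of family $g$ that enter service in $(t,t+H]$, and put $\mu=\nu H=100w$.
As $H$ is a multiple of $\tau/q$, the last display gives $\bE Z\geq\mu/2-o(1)$. Between multiples of $\tau/q$ the
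queues can only grow, so $\bE Q_g(t)\leq w+o(1)$ and $\bE Q(t)\leq wR+o(1)$. Also, the integral in (ii) has mean at
most $wH+o(1)$.

Let $F$ be the event (i) and let $Y$ be the number of roots of family $g$ arriving in $(t,t+H]$, a Poisson variable
with mean $\mu$. Then
\[
Z\;\leq\;Q_g(t)+Y\ind_F\;\leq\;Q_g(t)+\mu\ind_F+|Y-\mu| .
\]
Hence $\bP(F)\geq\frac12-w/\mu-\mu^{-1/2}-o(1)\geq0.39-o(1)$. By Markov's inequality, (ii) fails with probability at
most $0.05+o(1)$, and $Q(t)>25wR$ with probability at most $0.04+o(1)$.
\end{proof}

\begin{proposition} \label{prop:rare}
Suppose that $p<\varepsilon^r$, where $0<\varepsilon<1$, and that $K\geq\max(1,\nu H)$. Then for every family $g$,
every state of the system at time $t$ and every policy,
\[
\bP\big(E_{g,t}(K)\big)\;\leq\;\varepsilon K+\frac{7K^2}{M}.
\]
\end{proposition}
\begin{proof}
We look only at family $g$ and attach positions to some of the customers arriving after $t$. Every such root is
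{\em marked} with the empty position. A link of level $j$ with symbol $\alpha$ is marked if, on arrival, it finds
waiting a marked customer of level $j-1$ whose head is its tail. It then receives the position $y\alpha$, where $y$ is
the position of the earliest such customer. The marking is {\em lucky} if $p(y\alpha)>p(y)/\varepsilon$. The marking of
a customer of level $j\geq0$ is a {\em collision} if his head equals the head of another waiting customer of level $j$
or the tail of a waiting link of level $j+1$.

Suppose that no collision has occurred, and consider a chain of waiting customers that starts from a marked root. We
claim that each member is marked with the position spelled by the chain up to that member. Assume this for one member,
$i$, and let $i'$ be the next. Had $i'$ arrived first, he would have been waiting when $i$ arrived, causing a collision.
So $i$ was waiting when $i'$ arrived. No other marked customer with the level and head of $i$ was waiting then, since the
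later of the two would have caused a collision. This proves the claim.

A move of the player never increases $p(y)$. Without lucky markings, all marked positions thus have value at most
$p\,\varepsilon^{-r}<1$, and none is winning. Consequently $E_{g,t}(K)$ requires a lucky marking or a collision before the
stopping time
\[
\zeta:=(t+H)\wedge\inf\Big\{s:\int_t^sQ_g(u)\,du>K\Big\}.
\]

Let $m(s)\leq Q_g(s)$ be the number of marked customers waiting at time $s$. Markings have intensity at most $\nu+2m(s)$, so
their number $\Gamma$ up to time $\zeta$ satisfies $\bE\Gamma\leq\nu H+2K\leq3K$. At a move of nature $p(y)$ is the average of
$p(y\alpha)$ over $\alpha$. By Markov's inequality, lucky markings then have intensity at most $\varepsilon m(s)$, and their
expected number up to $\zeta$ is at most $\varepsilon K$. Finally, the head of a new customer is uniform, and each waiting
customer accounts for at most one of its colliding values. As $m(s)\leq\Gamma$ for $s\leq\zeta$, the expected number of
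collisions is at most
\[
\bE\int_t^\zeta\big(\nu+2m(s)\big)\frac{Q_g(s)}{M}\,ds\;\leq\;\frac{(\nu+2\bE\Gamma)K}{M}\;\leq\;\frac{7K^2}{M}. \qedhere
\]
\end{proof}

\subsection{No explicit algorithm has a bounded ratio}

\begin{theorem} \label{th:neg}
For every explicit algorithm in the sense of Definition \ref{def:explicit} there is a sequence of digital systems with
$\rho\to1$ in which, whatever the initial content of the register,
\[
W\;\geq\;(1-\rho)^{-1/5}\,W_* .
\]
The same holds when the oracle is taken from the counting hierarchy, so that exact averages are also available, unless the
counting hierarchy equals {\rm PSPACE}.
\end{theorem}
\begin{proof}
The plan is to use a snapshot of a well-behaved queue as a certificate that a game can be won. This adapts the argument of
\cite{LFKN}, in which a small circuit for the prover serves as a certificate.

By Theorem \ref{th:facts} of the Appendix there are an oracle $A$ and a language $\cL\notin{\rm PH}^A$ with the following
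property. Each string $\xi$ determines a game with $n\geq|\xi|$ moves, of size polynomial in $|\xi|$, whose winning positions
are recognized in polynomial time with the help of $A$. Its value is $p=1$ if $\xi\in\cL$, and $p<\varepsilon^r$ with
$\varepsilon=2^{-|\xi|}$ otherwise. Form the system (\ref{Sgame}) for this game and take
\[
M=n^{47},\qquad w=n^{11},\qquad H=200nw,\qquad K=20wH=4000\,n^{23}.
\]
Whether $\chi(B)$ exceeds a given number is an ${\rm NP}^A$ question. Hence, given $\xi$, the oracle calls of the algorithm
can be answered within a fixed level of ${\rm PH}^A$. If $\xi\in\cL$, then by Proposition \ref{prop:yes} the system is digital
and its size $L$ is bounded by a polynomial in $|\xi|$.

Suppose that for all but finitely many $\xi\in\cL$ some initial register gives $W\leq wR$. We construct a test for membership
in $\cL$. A certificate consists of a family $g$ and a state just after a tick, which we take as time 0. The state comprises a
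register, whose length also fixes the tick, a list of at most $25wR$ waiting customers with their ages, and a remaining service
time of at most $H$. Certificates have polynomial length.

The test generates arrivals on $(0,H]$ and runs the algorithm from the given state. It accepts if $E_{g,0}(K)$ occurs and rejects
if $E_{g,0}(2K)$ does not. The gap between $K$ and $2K$ allows the integral in (ii) to be computed approximately, and (i) is an
${\rm NP}^A$ question. The number of ticks and the mean number of arrivals are polynomial in $|\xi|$. The test therefore runs in
polynomial time with an oracle from ${\rm PH}^A$, if we allow an error probability of $1/100$ for approximating and truncating the
Poisson variables.

If $\xi\in\cL$ is long enough, condition on $g$, $t$ and the state at time $t$ in Proposition \ref{prop:common}. For some value of
these, $Q(t)\leq25wR$ and $E_{g,t}(K)$ has conditional probability at least $1/4$. In particular the remaining service time is at most
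$H$. The future depends on the past only through the state, so this certificate is accepted with probability at least $1/5$. If
$\xi\notin\cL$, Proposition \ref{prop:rare} shows that every certificate is accepted with probability at most
\[
2\varepsilon K+\frac{28K^2}{M}+\frac1{100},
\]
which is below $1/10$ for long $\xi$. By Theorem \ref{th:facts}(c), $\cL\in{\rm PH}^A$, a contradiction.

Thus for infinitely many $\xi\in\cL$ every initial register gives $W>wR$. For these, Proposition \ref{prop:yes} gives $W/W_*>n^{10}/4$
and $(1-\rho)^{-1}=R\leq8n^{49}$. Since $n^{10}/4\geq(8n^{49})^{1/5}$ for large $n$, the first assertion follows.

For the second, take no oracle $A$ and let $\cL$ be PSPACE-complete. If the conclusion failed, the same test would place $\cL$ in the
counting hierarchy.
\end{proof}

\begin{remark}
The theorem also holds if customers are charged until their batch is finished, since the bound in Proposition \ref{prop:yes} includes
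those in service. The ticks are not the cause of the loss. Delaying each batch of the policy in Proposition \ref{prop:yes} to the next
multiple of $\tau$ adds at most 2 to its cost.
\end{remark}

\section{Systems with an economy of scale - an index policy} \label{sec:pos}

In (\ref{Sgame}), merging batches usually saves nothing. We now return to general types and costs, in continuous time, and assume that
merging enough batches always helps.

\begin{assumption} \label{ass:scale}
There is an integer $k\geq2$ such that, for all batches $B_1,\ldots,B_k$,
\[
S(B_1\cup\cdots\cup B_k)\;\leq\;\frac k2\,\max_iS(B_i).
\]
\end{assumption}

Parallel service satisfies this with $k=2$, and service in $d$ successive parallel phases with $k=2d$. So does
$S(B)=(\sum_{i\in B}\sigma_i)^\gamma$ for $0<\gamma<1$, with any $k\geq2^{1/(1-\gamma)}$. If
$S(A\cup B)\leq S(A)+S(B)-\delta\min\{S(A),S(B)\}$ for some $\delta\in(0,1]$, repeated pairing gives the assumption with $k$ depending only on
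$\delta$.

Put $\beta:=6\cbar$ and give each nonempty set $B$ of waiting customers the index
\begin{equation} \label{index}
I_t(B):=\frac{\sum_{i\in B}c_i\,(t-a_i)}{S(B)}-\beta S(B).
\end{equation}
The {\em index policy} starts a batch of largest index as soon as the server is free and that index is nonnegative. Ties are broken
lexicographically by arrival times. The first term of (\ref{index}) is the longest-wait-first priority \cite{EP}. The second charges a batch
for blocking later arrivals. The policy uses neither $k$ nor any feature of the input other than $\cbar$.

Throughout this section we fix a horizon $T$ and a number $w>W_*$. For any schedule, $V$ denotes its waiting cost in $[0,T]$ and $\Sigma$ the
sum of $S(B)^2$ over the batches it starts in $[0,T]$.

\subsection{A slow server for comparison}

\begin{lemma} \label{le:bench}
There is a policy on $[0,T]$ with $\bE V^*\leq wT$ and $\cbar\,\bE\Sigma^*\leq2wT$.
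\end{lemma}
\begin{proof}
Take $w'<w$ and a policy $\pi$ with cost rate below $w'$. Fix $b>0$ and then an integer $J$ so large that $\bE V_\pi(JT+b)\leq w'JT$. Customers who
arrive during a batch wait until it ends. Since arrivals are Poisson, the batches started by time $JT$ satisfy
\[
\tfrac12\,\cbar\;\bE\sum_B\min(S(B),b)^2\;\leq\;w'JT .
\]
Choose one of the $J$ consecutive intervals of length $T$ uniformly at random. Run $\pi$ on fictitious arrivals before this interval and on the
real arrivals within it. Serve the real members of each batch that $\pi$ starts there, but stop serving if $\pi$ starts a batch longer than $b$.
This gives the bound on $\Sigma^*$.

The probability of stopping is at most $2w'T/(\cbar b^2)$. Stopping adds at most $T\sum_{a_i\leq T}c_i$ to the cost, and this variable is integrable
with a law that does not depend on $b$ or $J$. Hence $\bE V^*\leq wT$ for large $b$.
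\end{proof}

We call this policy the {\em reference policy}. Whenever it starts a batch, pass that batch to a second server, which needs time $64S(B)$ to serve a
set $B$. When free, this {\em slow server} starts a stage consisting of everything passed to it and not yet served. Let $V^s$ and $\Sigma^s$ refer to its
schedule, with waiting measured from the original arrival times.

\begin{proposition} \label{prop:slow}
Under Assumption \ref{ass:scale}, $\;\bE\big[V^s+130\beta\,\Sigma^s\big]\leq4k^{16}wT$.
\end{proposition}
\begin{proof}
Put $N=k^8$. Consider a slow stage of duration $\ell'$, and let $s$ be the length of the longest reference batch in it. Let $\ell$ be the duration of the
preceding stage, with $\ell=0$ after an idle period. Cut the preceding stage into $N$ equal intervals. The reference batches started in one of them have
total length at most $\ell/N+s$. By (\ref{subadd}) and eight applications of Assumption \ref{ass:scale},
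\[
\ell'\;\leq\;64\,(k/2)^8\,(\ell/N+s)\;=\;(\ell+Ns)/4 .
\]
Call the stage {\em primary} if $\ell'>\ell/2$. In that case $\ell'\leq Ns/2$. A primary stage and the non-primary stages that follow it form a {\em run},
of duration at most $Ns$. Its {\em leader} is a reference batch of length $s$ in the primary stage. Different runs have different leaders, so
$64^2\,\Sigma^s\leq N^2\Sigma^*$.

Let a run begin at time $u$, and let the reference policy start its leader at time $t_0\leq u$. A customer passed to the slow server during the run, after
$u$, waits there at most $Ns$. If he arrived by time $\max(t_0,u-s)$, he has already waited at least $s$ under the reference policy. Such customers add at
most $NV^*$ to the cost.

The others arrived in the interval $(\max(t_0,u-s),\,u+Ns]$. We can define this interval for every reference batch, taking $u$ to be the start of the slow
stage that serves it. The interval lies after $t_0$, is known at time $t_0$, and has length at most $(N+1)s$. These customers therefore add at most
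$N(N+1)\,\cbar\,\bE\Sigma^*$ in expectation.

Altogether $\bE V^s\leq(N+1)(2N+1)wT\leq3N^2wT$. Also $130\beta\,\bE\Sigma^s\leq1560\cdot64^{-2}N^2wT\leq N^2wT$.
\end{proof}

\subsection{The cost of the index policy}

Under the index policy, let $e(t)$ be the starting time of the batch in service at time $t$, and $I(t)$ the index it had when it started. If the server is idle,
put $e(t)=t$ and $I(t)=0$. Let $\Delta:=\int_0^TI(t)\,dt$.

\begin{proposition} \label{prop:index}
The index policy has the following properties.
\begin{itemize}
\item[(a)] $V\geq\Delta+\beta\Sigma$.
\item[(b)] If the customers of $B$ arrived by time $e(t)$ and are still waiting at time $t$, then
$\sum_{i\in B}c_i(e(t)-a_i)\leq I(t)S(B)+\beta S(B)^2$.
\item[(c)] If $t$ is fixed and $Y\geq0$ is a function of $e(t)$ and $I(t)$, then
\[
\bE\sum_ic_i\,\ind(i\mbox{ is waiting at }t,\;t-a_i<Y)\;\leq\;\cbar\,\bE Y .
\]
\end{itemize}
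\end{proposition}
\begin{proof}
A batch started with index $I$ has accumulated the cost $IS(B)+\beta S(B)^2$. Summing gives (a). Part (b) says that the index of $B$ at time $e(t)$ was at most
$I(t)$. For (c), note that deleting a customer who is still waiting at $t$ only removes batches that were not chosen. It changes no decision up to time $t$, and
so does not change $Y$. The sum is thus at most $\sum_ic_i\ind(0\leq t-a_i<Y^{(i)})$, where $Y^{(i)}$ is computed without customer $i$. The Mecke formula
\cite[Ch.~4]{LP} gives the bound.
\end{proof}

We will feed the slow server with the same customers at other times $z_i$, chosen so that many of them are then old and still waiting under the index policy.
These times depend on the whole sample path. The following lemma, proved in the Appendix, lets us nevertheless pay only the average cost of the slow server. Here
$|G|$ denotes Lebesgue measure.

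\begin{lemma} \label{le:shift}
Let $c_1,\ldots,c_n>0$ and let $\psi$ be a bounded Borel function on $[0,T]^n$. There is a bounded Borel function $\Psi$ with $\int\Psi\leq\int\psi$ such that, for
all $a\in[0,T]^n$ and all Borel sets $G_i\subset[a_i,T]$,
\[
\frac12\sum_ic_i|G_i|\;\leq\;\Psi(a)+\sup_{z\in[0,T]^n}\Big\{\sum_ic_i(z_i-a_i)\ind(z_i\in G_i)-\psi(z)\Big\}.
\]
\end{lemma}

\begin{theorem} \label{th:pos}
Under Assumption \ref{ass:scale}, the index policy satisfies $W\leq80k^{16}\,W_*$.
\end{theorem}
\begin{proof}
Note that $\bE V\leq\cbar T^2/2<\infty$. For each customer $i$ let $G_i$ be the set of times $z=a_i+b$, $b>0$, such that
\begin{itemize}
\item[(i)] $a_i+3b\leq T$ and $i$ is waiting at time $a_i+3b$,
\item[(ii)] $z-e(z)\leq b/2$,
\item[(iii)] $I(a_i+3b)\leq\beta b$.
\end{itemize}
With (i) alone we would have $\sum c_i|G_i|=V/3$. Apply Proposition \ref{prop:index}(c) with $Y=2(t-e(t))$ and integrate over $t=z$. This shows that (ii) removes at
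most $\cbar\,\bE\Sigma=\beta\bE\Sigma/6$ in expectation. With $Y=3I(t)/\beta$ and $t=a_i+3b$, we see that (iii) removes at most $\bE\Delta/6$. By Proposition
\ref{prop:index}(a),
\begin{equation} \label{Glarge}
\bE\sum_ic_i|G_i|\;\geq\;\bE V/6 .
\end{equation}

Condition on the number of customers in $[0,T]$, on their types listed in random order, and on the independent randomization of the reference policy. The arrival times
are then independent and uniform on $[0,T]$. Let $\psi(z)$ be the value of $V^s+130\beta\Sigma^s$ when the customers arrive instead at the times $z_i$. On any null set where
the reference policy is undefined, let it serve nobody. Then $\psi$ is bounded. We claim that for every $z$, with $b_i=z_i-a_i$,
\begin{equation} \label{pathwise}
\sum_ic_ib_i\,\ind(z_i\in G_i)\;\leq\;\psi(z)+\Delta/32 .
\end{equation}

A customer with $z_i\in G_i$ whom the slow server has not started by time $z_i+b_i$ contributes at least $c_ib_i$ to $V^s$. Now take a slow stage $B$ starting at time $u$, and
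let $B'$ be the set of $i\in B$ with $z_i\in G_i$ and $u\leq z_i+b_i$. Suppose that $B'$ is not empty, and let $j\in B'$ minimize $t_j:=a_j+3b_j$. For $t\in[u,t_j]$ every $i\in B'$
is waiting under the index policy, and $e(t)\geq e(z_i)\geq a_i+b_i/2$. By Proposition \ref{prop:index}(b) and the monotonicity of $S$,
\begin{equation} \label{onestage}
\sum_{i\in B'}c_ib_i\;\leq\;2I(t)S(B)+2\beta S(B)^2,\qquad u\leq t\leq t_j .
\end{equation}
If $t_j\geq u+64S(B)$, average (\ref{onestage}) over the slow stage. The first term on the right becomes $1/32$ times the integral of $I$ over that stage, which lies in $[0,T]$.
Otherwise $b_j\leq t_j-u<64S(B)$, so $I(t_j)\leq64\beta S(B)$ by (iii), and the right side at $t=t_j$ is at most $130\beta S(B)^2$. The slow stages are disjoint, and summing over
them proves (\ref{pathwise}).

Apply Lemma \ref{le:shift} and take expectations. By (\ref{Glarge}), (\ref{pathwise}), Proposition \ref{prop:slow} and the inequality $\Delta\leq V$,
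\[
\frac{\bE V}{12}\;\leq\;4k^{16}wT+\frac{\bE V}{32}.
\]
Hence $\bE V\leq80k^{16}wT$ for every $T$ and every $w>W_*$.
\end{proof}

\subsection{The gated $M/GI/\infty$ system}

Let customer $i$ have service time $\sigma_i=\sigma(x_i)>0$ and let $S(B)=\max_{i\in B}\sigma_i$. Here a simpler policy gives a much smaller constant. Assign a customer to class
$j\in\bZ$ if $2^{j-1}<\sigma_i^2\leq2^j$. Each class has a holding area closed by an {\em outer gate}. This gate opens when the waiting cost accumulated by the customers currently
in the area reaches $\cbar\,2^{j-2}$. They are then released to the ordinary gated system of \cite{Browne,PZ}, whose gate admits everybody who has been released.

The threshold rule comes from the acknowledgment problem of Dooly, Goldman and Scott \cite{DGS}. Geometric classes are used in a related aggregation problem in \cite{BKV}, and
sorting customers by length is used to increase throughput in \cite{GKLP}.

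\begin{theorem} \label{th:24}
For parallel service, with any arrival rate and any joint distribution of service times and costs such that $\cbar<\infty$, this policy satisfies $W\leq24\,W_*$.
\end{theorem}
\begin{proof}
Let $V_1$ and $V_2$ be the costs accrued in $[0,T]$ at the outer gates and at the ordinary gate. A {\em cycle} of class $j$ lasts from an arrival to the empty holding area until the
next release, or until $T$. It costs at most $\cbar\,2^{j-2}$. If the reference policy of Lemma \ref{le:bench} starts none of its customers during the cycle, they cost that policy at
least as much. Otherwise charge the cycle to a reference batch started during it that contains one of them. A batch $B$ whose highest class is $j$ is charged at most
$\sum_{l\leq j}\cbar\,2^{l-2}\leq\cbar S(B)^2$. Hence
\[
\bE V_1\;\leq\;\bE V^*+\cbar\,\bE\Sigma^*\;\leq\;3wT .
\]

The longest customer of a stage of duration $\ell$ was released at the end of a cycle that cost at least $\cbar\ell^2/4$. Different stages correspond to different cycles, so
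$\cbar\,\Sigma\leq4V_1$.

A customer who waits at the ordinary gate during the stage $[u,u+\ell)$ was released after $u$. If he arrived by $u-\ell$, he has waited at least as long at the outer gate, so such
customers contribute at most $V_1$ to $V_2$. Otherwise his wait is at most
\[
\phi(a_i):=\min(\ell,\,u+\ell-a_i)\,\ind(|a_i-u|<\ell),\qquad\mbox{where}\quad\int\phi=\tfrac32\ell^2 .
\]
Deleting a customer who has not been released by time $u$ changes no release up to that time, and so leaves this stage unchanged. The Mecke formula now gives
$\bE V_2\leq\bE V_1+\frac32\cbar\,\bE\Sigma\leq7\,\bE V_1$. Thus $\bE V\leq8\,\bE V_1\leq24wT$.
\end{proof}

\begin{remark}
Let $c\equiv1$ and let the service times be exponential with mean 1. In the ordinary gated system the stages grow like $\log\lambda$ as $\lambda\to\infty$ (see \cite{Lebedev}). Suppose
instead that the gate opens at the points of an independent Poisson process with rate $1/2$, generated in advance, and admits the customers who can finish before the next point. By Wald's
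identity the mean wait is at most $2+2\bE[e^{\sigma/2}]=6$. By Theorem \ref{th:24}, the outer gates therefore keep the mean wait bounded uniformly in $\lambda$.
\end{remark}

\section{Appendix}

\subsection{Interactive proofs}

We write ${\rm IP}^A$ for the class of languages with polynomial time interactive proofs relative to an oracle $A$, and ${\rm PH}^A$ for the polynomial hierarchy relative to $A$. The following
results are known.

\begin{theorem} \label{th:facts}
\begin{itemize}
\item[(a)] Let $\cL\in{\rm IP}^A$. To each string $\xi$ one can attach a game against nature with value $p=1$ if $\xi\in\cL$ and $p<2^{-r|\xi|}$ otherwise. The numbers $n\geq|\xi|$, $r$ and $h$ are
polynomially bounded. They and the order of the moves are computable in polynomial time, and the winning positions are recognized in polynomial time with oracle $A$.
\item[(b)] There is an oracle $A$ with ${\rm IP}^A\not\subset{\rm PH}^A$. Without an oracle, ${\rm IP}={\rm PSPACE}$.
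\item[(c)] Suppose that a randomized polynomial time test with oracle $O$ accepts some certificate of polynomial length with probability at least $1/5$ when $\xi\in\cL$, and accepts each with
probability at most $1/10$ when $\xi\notin\cL$. Then $\cL$ lies in the second level of ${\rm PH}^O$.
\end{itemize}
\end{theorem}

Part (a) combines the conversion to public coins \cite{GS}, the conversion to perfect completeness \cite{FGMSZ}, and parallel repetition \cite{BM}, all of which hold relative to any oracle. Repetition
does not change the number $r$ of messages of the verifier. We regard each bit sent by the prover as a move of the player, and add dummy bits if needed. The two statements in (b) are due to Aiello,
Goldwasser and H{\aa}stad \cite{AGH} and to Shamir \cite{Shamir}. Part (c) is the inclusion of the class MA in the second level of the hierarchy (see \cite{BM}), which also holds relative to any oracle.

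\subsection{Changing the arrival times one customer at a time}

\begin{proof}[Proof of Lemma \ref{le:shift}]
We prove the inequality in one dimension and then apply it to each coordinate in turn, as is done for infimal convolution inequalities \cite{Maurey}. Let $c>0$ and let $f$ be a bounded Borel function on
$[0,T]$ with essential infimum $f_0$. Put $v=(f-f_0)^+$ and
\[
D(a):=\{z\in[a,T]:c(z-a)\leq2v(z)\},\qquad(\Theta_cf)(a):=f_0+\frac c2\,|D(a)| .
\]
A given $z$ belongs to $D(a)$ for a set of $a$ of measure at most $2v(z)/c$. By Fubini's theorem,
\begin{equation} \label{meanle}
\int_0^T\Theta_cf\;\leq\;Tf_0+\int_0^Tv\;=\;\int_0^Tf .
\end{equation}
For a Borel set $G\subset[a,T]$ let $\eta:=\sup_{z\in G}(c(z-a)-v(z))^+$, with $\eta=0$ if $G$ is empty. Every $z\in G\setminus D(a)$ satisfies $c(z-a)/2<c(z-a)-v(z)\leq\eta$, so
$|G\setminus D(a)|\leq2\eta/c$. Since $f\leq f_0+v$ and $\inf f\leq f_0$, it follows that
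\begin{equation} \label{onedim}
\frac c2\,|G|-(\Theta_cf)(a)\;\leq\;\eta-f_0\;\leq\;\sup_{z\in[0,T]}\big\{c(z-a)\ind(z\in G)-f(z)\big\}.
\end{equation}

Now put $\psi_n=\psi$ and, for $i=n,\ldots,1$, obtain $\psi_{i-1}$ by applying $\Theta_{c_i}$ to the $i$th coordinate of $\psi_i$. This operation preserves boundedness and joint measurability, including in
any further parameters. Let $\Psi=\psi_0$. By (\ref{meanle}), $\int\Psi\leq\int\psi$. By (\ref{onedim}),
\begin{eqnarray*}
&&\frac{c_i}2\,|G_i|-\psi_{i-1}(z_1,\ldots,z_{i-1},a_i,\ldots,a_n)\\
&&\qquad\leq\;\sup_{z_i}\big\{c_i(z_i-a_i)\ind(z_i\in G_i)-\psi_i(z_1,\ldots,z_i,a_{i+1},\ldots,a_n)\big\}.
\end{eqnarray*}
Using these inequalities successively for $i=1,\ldots,n$ proves the lemma.
\end{proof}

\end{document}
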